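\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\SCV}{\operatorname{SCV}}
\newcommand{\PF}{\mathrm{PF}}
\newcommand{\Pc}{\mathcal P}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}

\title{\textbf{Least-Variable Log-Concave and P\'olya Frequency\\ Matrix-Exponential Distributions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harmonic matrix-exponential (ME) clocks of order $N$ reach a squared coefficient of variation (SCV) of order $N^{-2}$, against $1/N$ for the Erlang law, but their densities oscillate. We ask how much of this gain survives when the clock must keep the shape properties of an Erlang law. As $N\to\infty$, the least SCV of a log-concave ME density of order at most $N$ is asymptotic to $8\pi^{-4}(\log N)^2/N^2$. More generally, for P\'olya frequency densities of any fixed order $r\geq2$, it is asymptotic to $8(r-1)\pi^{-4}(\log N)^2/N^2$. After standardization, every asymptotically optimal sequence converges to a difference of two independent Erlang variables with $r-1$ phases, which is a Laplace law in the log-concave case. If only an increasing failure rate is required, the constant is $\pi^{-4}$ and the limit is exponential. The lower bounds allow arbitrary poles. A concentrated harmonic density has none of these shapes, yet a signed harmonic sum with a bounded number of additional real modes comes arbitrarily close to each constant.
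\end{abstract}

\paragraph{Keywords.}
Concentrated matrix-exponential distributions; squared coefficient of variation; log-concavity; P\'olya frequency functions; increasing failure rate.

\paragraph{Mathematics Subject Classification (2020).}
Primary 60E05. Secondary 60E15, 41A20, 15B48.

\section{Introduction}

A fixed delay is often replaced by a random one whose law has a finite matrix representation. The usual substitute is the Erlang law with $N$ phases. Its squared coefficient of variation, $\SCV(X)=\Var(X)/\E[X]^2$, equals $1/N$, the least value for a phase-type law of that order \cite{AS}. It also has a very regular shape. It has an increasing failure rate (IFR). Its density is log-concave, which is the condition for convolution to preserve unimodality \cite{Ib}. More strongly, its density is a P\'olya frequency function of order $r$ ($\PF_r$) for every $r$. Convolution with a $\PF_r$ density cannot add sign changes to a signal that has at most $r-1$ of them \cite{Ka}.

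A matrix-exponential (ME) law of order at most $N$ is a law with a density
\[
 f(t)=\bm\alpha\,\e^{\bm At}(-\bm A)\bm1,\qquad t\geq0,
\]
where $\bm A$ is a real $N\times N$ matrix and no signs are imposed on the entries. Equivalently, $f$ is a combination of at most $N$ decaying modes $t^j\e^{\zeta t}$, with exponents counted by multiplicity. Its Laplace transform is then a strictly proper rational function of degree at most $N$ \cite[Chapter~4]{BN}.

Concentrated ME laws were first found by numerical optimization \cite{HSTZ,HHT}, and an explicit family followed in \cite{BP1}. Battagliola and Peralta \cite{BP3} then studied the harmonic kernels
\begin{equation}\label{eq:harmonic}
 \e^{-\beta t}T(t),\qquad t\geq0,
\end{equation}
where $T\geq0$ is a trigonometric polynomial of degree $L$. They showed that these kernels achieve $\SCV\leq(1+o(1))/N^2$ with $N=2L+1$. In \cite{BP2} they proved that the minimum over ME laws with real poles is asymptotic to $\pi^2/N^2$.

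These clocks give up the shape of the Erlang law. The real-pole optimizers have interior zeros for $N\geq3$, and a harmonic kernel repeats its peak in every period. On the other hand, keeping all of the shape leaves nothing to gain. By Schoenberg's theorem \cite{S51}, the Laplace transform of a density that is $\PF_r$ for every $r$ is the reciprocal of an entire function with only real zeros. An ME law of this kind is therefore a sum of at most $N$ independent exponentials, and its SCV is at least $1/N$. This raises the question of how concentrated an ME clock can be when it keeps a prescribed part of the Erlang shape. We know of no earlier work on this question, and of no earlier upper bound in these classes with a better rate than $1/N$.

We answer it in two parts. First, we find the sharp asymptotics. Let $v_N^{(r)}$ and $v_N^{\rm IFR}$ be the infima of the SCV over $\PF_r$ and over IFR laws of ME order at most $N$. For each fixed $r\geq2$,
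\begin{equation}\label{eq:intro}
 v_N^{(r)}\sim\frac{8(r-1)}{\pi^4}\,\frac{(\log N)^2}{N^2},
 \qquad
 v_N^{\rm IFR}\sim\frac1{\pi^4}\,\frac{(\log N)^2}{N^2}
 \qquad(N\to\infty).
\end{equation}
The case $r=2$ is log-concavity. Thus each of these constraints is incompatible with the rate $N^{-2}$, but loses only a squared logarithm against it.

Second, we identify the limiting shape of every asymptotically optimal sequence. It is a difference of two Erlang variables with $r-1$ phases in the $\PF_r$ class, and an exponential variable in the IFR class.

The constants come from two estimates. Rescale the clock to have mean $\lambda$ and variance one. Exponential tails with left rate $a$ and right rate $b$ then cost about $(a+b)\pi^{-2}\lambda\log\lambda$ poles. The $\PF_r$ property forces $r-1$ exponential summands on each side, so that $(r-1)(a^{-2}+b^{-2})\leq1$. The cheapest choice is $a=b=\sqrt{2(r-1)}$.

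Section~\ref{sec:clocks} defines the classes, states the theorems and collects determinant identities. Section~\ref{sec:reduction} reduces the shape constraint to two tail rates. Section~\ref{sec:lower} proves the lower bounds and the limit laws, and Section~\ref{sec:upper} constructs matching clocks. Section~\ref{sec:discussion} compares the classes and lists what remains open.

\section{Shape-constrained random clocks}\label{sec:clocks}

This section introduces the shape classes and explains why harmonic kernels do not meet them. It then expresses the P\'olya frequency property through Hankel determinants of derivatives, the form used in all later proofs.

\subsection{The shape classes}

Densities on $[0,\infty)$ are extended by zero to $\R$. We write $D=\mathrm d/\mathrm dx$ and $\widehat g(z)=\int_\R\e^{-zx}g(x)\dd x$. The symbols $\xi,\xi_i,\xi_i'$ denote independent mean-one exponential variables.

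\begin{definition}
A function $g$ on $\R$ is $\PF_r$ if $\det[g(x_i-y_j)]_{i,j=1}^k\geq0$ whenever $k\leq r$, $x_1<\dots<x_k$ and $y_1<\dots<y_k$. A law is IFR if its survival function is log-concave.
\end{definition}

We use the following classical facts \cite{Ka}. A density is $\PF_2$ exactly when it is log-concave, and its law is then IFR. The $\PF_r$ property is preserved by convolution, by pointwise limits and by affine changes of variable, including reflection. Gaussian and Erlang densities are $\PF_r$ for every $r$.

The first obstruction comes from the geometric repetition of periods described in \cite[Proposition~4.1]{BP3}.

\begin{proposition}\label{prop:harmonic}
A unimodal density of the form \eqref{eq:harmonic} has $\SCV\geq1/3$. An IFR density of this form is exponential.
\end{proposition}

\begin{proof}
We have $f(t+2\pi)=\e^{-2\pi\beta}f(t)$, so the sign of $f'$ and the failure rate are periodic. A monotone periodic failure rate is constant. If $f$ is unimodal, then $f'\leq0$ for large $t$, hence for all $t>0$. The law is then a mixture of uniform laws on intervals $[0,V]$, and $\E[X^2]=\E[V^2]/3\geq4\E[X]^2/3$.
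\end{proof}

Call a sequence $X_N$ in one of the classes, with $X_N$ of ME order at most $N$, \emph{asymptotically optimal} if the ratio of $\SCV(X_N)$ to the corresponding infimum tends to one.

\begin{theorem}[P\'olya frequency clocks]\label{thm:pf}
For every fixed integer $r\geq2$,
\[
 \lim_{N\to\infty}\frac{N^2}{(\log N)^2}\,v_N^{(r)}=\frac{8(r-1)}{\pi^4}.
\]
Every asymptotically optimal sequence satisfies
\begin{equation}\label{eq:limitlaw}
 \frac{X_N-\E[X_N]}{\sqrt{\Var(X_N)}}\ \xrightarrow{\ d\ }\
 \frac1{\sqrt{2(r-1)}}\sum_{i=1}^{r-1}(\xi_i-\xi_i').
\end{equation}
\end{theorem}

\begin{theorem}[IFR clocks]\label{thm:ifr}
We have $N^2(\log N)^{-2}v_N^{\rm IFR}\to\pi^{-4}$. After standardization, every asymptotically optimal sequence converges in distribution to $\xi-1$.
\end{theorem}

\subsection{Hankel determinants}

For a sufficiently smooth function $g$, put $\tau_0[g]=1$ and
\[
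 \tau_k[g]=\det\bigl[D^i(-D)^jg\bigr]_{i,j=0}^{k-1}.
\]
Thus $\tau_1=g$ and $\tau_2=g'^2-gg''$. By row and column operations, $D^i$ may be replaced by $(b+D)^i$ and $(-D)^j$ by $(a-D)^j$, for any real $a,b$. It follows that
\begin{equation}\label{eq:tilt}
 \tau_k[\e^{cx}g]=\e^{kcx}\tau_k[g].
\end{equation}
The three lemmas below are standard in substance; see \cite{Ka}. We include proofs of the forms we need. The letter $W$ denotes a Wronskian.

\begin{lemma}\label{lem:identities}
Let $A=b+D$ and $B=a-D$. For $k\geq1$,
\begin{align}
 (\tau_k[g]')^2-\tau_k[g]\,\tau_k[g]''&=\tau_{k+1}[g]\,\tau_{k-1}[g],\label{eq:toda}\\
 \tau_k[g]\,\tau_k[Ag]'-\tau_k[g]'\,\tau_k[Ag]&=-\tau_{k+1}[g]\,\tau_{k-1}[Ag],\label{eq:ratio}\\
 \tau_k[g]\,\tau_k[ABg]-\tau_k[Ag]\,\tau_k[Bg]&=\tau_{k+1}[g]\,\tau_{k-1}[ABg].\label{eq:dj}
\end{align}
\end{lemma}

\begin{proof}
We have $\tau_k[g]=(-1)^{k(k-1)/2}W(g,\dots,g^{(k-1)})$, and the signs attached to $k+1$ and $k-1$ have product $-1$. Jacobi's identity states that
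\[
 W\bigl(W(\bm u,\phi),W(\bm u,\psi)\bigr)=W(\bm u)\,W(\bm u,\phi,\psi).
\]
The choice $\bm u=(g,\dots,g^{(k-2)})$, $\phi=g^{(k-1)}$, $\psi=g^{(k)}$ gives \eqref{eq:toda}. The choice $\bm u=(g',\dots,g^{(k-1)})$, $\phi=g$, $\psi=g^{(k)}$ gives \eqref{eq:ratio} for $b=0$, and \eqref{eq:tilt} extends it to every $b$. Finally, \eqref{eq:dj} is the Desnanot--Jacobi identity for the matrix $[A^iB^jg]_{i,j=0}^k$.
\end{proof}

\begin{lemma}\label{lem:criterion}
Let $t\in[-\infty,\infty)$ and let $g\in C^{2r}(\R)$ vanish on $(-\infty,t]$. If $\tau_1[g],\dots,\tau_r[g]$ are positive on $(t,\infty)$, then $g$ is $\PF_r$.
\end{lemma}

\begin{proof}
Let $t_1\leq\dots\leq t_k$, and let $\phi_1,\dots,\phi_k$ be $C^{k-1}$ functions on an open interval. Suppose that $\phi_j(x)=0$ for $x\leq t_j$ and $W(\phi_1,\dots,\phi_j)(x)>0$ for $x>t_j$. We claim that $\det[\phi_j(x_i)]\geq0$ for increasing $x_i$, with strict inequality if $x_1>t_k$.

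The claim is clear for $k=1$. If $x_1\leq t_1$, the first row vanishes. Otherwise work to the right of $t_1$ and put $\psi_j=(\phi_{j+1}/\phi_1)'$. Then $W(\psi_1,\dots,\psi_j)=W(\phi_1,\dots,\phi_{j+1})/\phi_1^{j+1}$, and differencing consecutive rows gives
\[
 \det[\phi_j(x_i)]=\prod_{i=1}^k\phi_1(x_i)\int_{x_1}^{x_2}\!\!\cdots\!\int_{x_{k-1}}^{x_k}\det[\psi_j(s_i)]\dd s_{k-1}\cdots\dd s_1.
\]
The claim follows by induction.

Apply it first to $\phi_j=(-D)^{j-1}g$ with $t_j=t$. This gives $\det[(-D)^{j-1}g(x_i)]>0$ for $t<x_1<\dots<x_k$ and $k\leq r$. After reversing the order of the points, these determinants are the Wronskians of the functions $\phi_j(x)=g(x-y_j)$. A second application, with $t_j=t+y_j$, completes the proof.
\end{proof}

Let $\Pc_m$ be the set of smooth probability densities $g$ on $\R$ such that each derivative of $g$ is bounded and $\tau_1[g],\dots,\tau_m[g]$ are positive everywhere. Such densities are $\PF_m$ by Lemma~\ref{lem:criterion}. By \eqref{eq:toda}, $\log\tau_k[g]$ is concave for $k\leq m-1$.

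\begin{lemma}\label{lem:smooth}
If $g$ is a $\PF_m$ density and $\gamma$ is a Gaussian density, then $g*\gamma\in\Pc_m$.
\end{lemma}

\begin{proof}
Splitting off part of $\gamma$, we may assume that $g$ is positive and continuous and tends to zero at infinity. Write $\gamma=\gamma_1*\gamma_1$. By the Cauchy--Binet formula, $\tau_k[g*\gamma](x)$ is the integral, over increasing $(u_p)$ and $(v_q)$, of
\[
 \det[D^i\gamma_1(x-u_p)]\,\det[g(u_p-v_q)]\,\det[(-D)^j\gamma_1(v_q)].
\]
The outer factors are positive multiples of Vandermonde determinants. The middle factor is nonnegative for $k\leq m$. It is positive when $u_p=v_p$ and these points are far apart, since the matrix is then nearly diagonal.
\end{proof}

\section{Reduction to two tail rates}\label{sec:reduction}

This section shows that a Gaussian-smoothed limit of $\PF_r$ clocks contains $r-1$ exponential summands on each side, provided two limiting tail rates are finite. The same two rates control exponential moments along the sequence, once a bounded number of poles have been removed.

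\subsection{Removal of one exponential summand}

For $g\in\Pc_2$, define the right and left tail rates
\[
 b(g)=-\lim_{x\to\infty}(\log g)'(x),\qquad a(g)=\lim_{x\to-\infty}(\log g)'(x).
\]
Both lie in $(0,\infty]$, and we use the convention $1/\infty=0$. On a half-line we have the Landau--Kolmogorov inequality $\|g^{(j)}\|_\infty\leq C\|g\|_\infty^{1-j/n}\|g^{(n)}\|_\infty^{j/n}$. Taking $n$ large gives
\begin{equation}\label{eq:decay}
 g^{(j)}(x)=O(\e^{-cx})\quad(x\to\infty)\qquad\text{for all }j\geq0\text{ and }0<c<b(g),
\end{equation}
and similarly on the left. Hence a constant-coefficient differential operator that keeps $g$ in $\Pc_2$ cannot decrease either rate. If $(1+D/c)g$ is the density of $U$, then Fourier transforms show that $g$ is the density of $U+\xi/c$.

Part (ii) of the next lemma is a continuous version of the removal of a dominant pole from a totally positive sequence \cite{ASW}; see \cite[Theorem~5]{GS} for finite order.

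\begin{lemma}\label{lem:remove}
Let $g\in\Pc_m$ with $m\geq2$.
\begin{itemize}
\item[(i)] Let $c>0$. If $\tau_k[(c+D)g](x)\geq0$ for all large $x$ and all $k\leq m-1$, then $(1+D/c)g\in\Pc_{m-1}$.
\item[(ii)] We have $(1+D/b(g))g\in\Pc_{m-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $A=c+D$ and let $1\leq k\leq m-1$. If $\tau_{k-1}[Ag]>0$, then \eqref{eq:ratio} shows that $\tau_k[Ag]/\tau_k[g]$ is strictly decreasing. Being eventually nonnegative, it is positive everywhere. Induction on $k$ proves (i), because $\int g'=0$.

For (ii) we may assume that $b=b(g)$ is finite. As $y_0\to-\infty$, we have $g(x-y_0)/g(-y_0)\to\e^{-bx}$. Taking this limit in the first column of a determinant of size $k+1\leq m$ gives
\[
 \det\bigl[\e^{-bx_i},\,g(x_i-y_1),\dots,g(x_i-y_k)\bigr]_{i=0}^k\geq0.
\]
Divide by the Vandermonde determinants and let the $x_i$ merge at $x$ and the $y_j$ at zero. We obtain
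\[
 0\leq W\bigl(\e^{-bx},g,-Dg,\dots,(-D)^{k-1}g\bigr)=\e^{-bx}\tau_k[(b+D)g],
\]
and (i) applies.
\end{proof}

\subsection{Tails created in the limit}

We say that $g_n\to g$ \emph{smoothly} if all derivatives converge locally uniformly. The tail of the limit may be heavier than the tails of the $g_n$. The next proposition shows that the new rate must then occur at least $m-1$ times.

\begin{proposition}\label{prop:rigid}
Let $g_n,g\in\Pc_m$ with $m\geq2$, and let $g_n\to g$ smoothly. If $b=b(g)<\liminf_nb(g_n)$, then
\[
 (1+D/b)^jg\in\Pc_{m-j},\qquad0\leq j\leq m-1.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:remove}, it suffices to show that $(1+D/b)^jg$ has right rate $b$ for $j\leq m-2$. Suppose that $j\in[1,m-2]$ is the first index where this fails. Then $h=(1+D/b)^jg$ belongs to $\Pc_2$ and $b(h)>b$. Fix $c>b$ smaller than both $b(h)$ and $\liminf b(g_n)$.

Since $g$ is the convolution of $h$ with an Erlang density,
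\[
 \e^{bx}g(x)=p(x)-\frac{b^j\e^{bx}}{(j-1)!}\int_0^\infty(-s)^{j-1}\e^{bs}h(x+s)\dd s,
\]
where $p(x)=\frac{b^j}{(j-1)!}\int_\R(x-s)^{j-1}\e^{bs}h(s)\dd s$ has degree exactly $j-1$. By \eqref{eq:decay}, the last term and its derivatives are $O(\e^{-(c-b)x})$. Moreover, $\tau_j[p]$ is a nonzero constant and $\tau_{j+1}[p]=0$. Put
\[
 \ell_k=\log\tau_k[g],\qquad u=\frac{\tau_{j+1}[g]\,\tau_{j-1}[g]}{\tau_j[g]^2}=-\ell_j'',\qquad\delta=\frac{c-b}8.
\]
By \eqref{eq:tilt}, $\ell_j(x)+jbx$ converges and $u(x)=O(\e^{-4\delta x})$ as $x\to\infty$. The functions $\ell_{j-1},\ell_j,\ell_{j+1}$ are concave, since $j+1\leq m-1$. Therefore $\ell_j'\to-jb$, and $(\log u)'=\ell_{j-1}'+\ell_{j+1}'-2\ell_j'$ has a limit in $[-\infty,-4\delta]$. We can thus choose $x_0$ with
\begin{equation}\label{eq:trap}
 (\log u)'(x_0)<-3\delta,\qquad u(x_0)<\delta^2,\qquad\ell_j'(x_0)>-jb-\delta.
\end{equation}

Fix $n$ so large that $b(g_n)>c$ and \eqref{eq:trap} holds for $g_n$. From now on $\ell_k$ and $u$ refer to $g_n$. Let $U(x)=\int_{x_0}^xu=\ell_j'(x_0)-\ell_j'(x)$. Concavity of $\ell_{j-1}+\ell_{j+1}$ gives
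\[
 (\log u)'(x)\leq-3\delta+2U(x),\qquad x\geq x_0.
\]
As long as $U\leq\delta$, we have $u(x)\leq u(x_0)\e^{-\delta(x-x_0)}$, and so $U\leq u(x_0)/\delta<\delta$. Hence $U$ never reaches $\delta$, and $\ell_j'>-jb-2\delta$ on $[x_0,\infty)$. But \eqref{eq:decay} gives $\tau_j[g_n]=O(\e^{-jcx})$, and $jc>jb+2\delta$. This is a contradiction.
\end{proof}

\subsection{Two-sided factorization}

Each removal lowers the order of positivity by one, so direct iteration yields only $r-1$ summands in total. In fact, removals on the two sides can be combined at no extra cost. The argument is the one behind the initial-minor test for total positivity \cite{GP}.

\begin{lemma}\label{lem:twosided}
Let $F\in\Pc_r$, and let $A_i=1+D/b_i$ and $B_i=1-D/a_i$ with $a_i,b_i\in(0,\infty)$ for $1\leq i\leq r-1$. Put $F_{ij}=A_1\cdots A_iB_1\cdots B_jF$. If $F_{i0}$ and $F_{0i}$ belong to $\Pc_{r-i}$ for every $i\leq r-1$, then $F_{r-1,r-1}$ is a probability density.
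\end{lemma}

\begin{proof}
We show that $\tau_k[F_{ij}]>0$ for $k\leq r-\max(i,j)$, by induction on $i+j$ and then on $k$. This is assumed when $ij=0$. Otherwise, \eqref{eq:dj} with $g=F_{i-1,j-1}$ writes $\tau_k[g]\,\tau_k[F_{ij}]$ as a positive combination of
\[
 \tau_k[F_{i,j-1}]\,\tau_k[F_{i-1,j}]\qquad\text{and}\qquad\tau_{k+1}[g]\,\tau_{k-1}[F_{ij}].
\]
These four factors and $\tau_k[g]$ are positive by induction. In particular $F_{r-1,r-1}>0$, and its integral is one by \eqref{eq:decay}.
\end{proof}

\begin{proposition}[Two-rate reduction]\label{prop:reduction}
Let $r\geq2$, and let $F_n\to F$ smoothly, with $F_n,F\in\Pc_r$. Assume that the variances are bounded and that $a(F_n)=\infty$. Along a subsequence, there are $a,b\in(0,\infty]$ and polynomials $Q_n$ of degree at most $r-2$ with the following properties.
\begin{itemize}
\item[(i)] The functions $G_n=Q_n(D)F_n$ are probability densities converging pointwise to a density. For $0<\alpha<a$ and $0<\beta<b$,
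\[
 \limsup_n\int_\R(\e^{-\alpha x}+\e^{\beta x})G_n(x)\dd x<\infty.
\]
\item[(ii)] If $a$ and $b$ are finite, there are $b_1,\dots,b_{r-1}\in(0,b]$ and a variable $U$, independent of the exponentials, such that $F$ is the density of
\[
 U+\sum_{i=1}^{r-1}\Bigl(\frac{\xi_i}{b_i}-\frac{\xi_i'}a\Bigr).
\]
\end{itemize}
\end{proposition}

\begin{proof}
Set $G_{n,0}=F_n$. For $1\leq i\leq r-2$, define
\[
 b_{n,i}=b(G_{n,i-1}),\qquad G_{n,i}=(1+D/b_{n,i})G_{n,i-1}\in\Pc_{r-i},
\]
using Lemma~\ref{lem:remove}. Each step removes the amount $b_{n,i}^{-2}$ from the variance, so these rates are bounded away from zero. Along a subsequence, $b_{n,i}\to\beta_i\in(0,\infty]$, and $G_{n,i}$ converges smoothly to $G^{[i]}=\prod_{l\leq i}(1+D/\beta_l)F$.

Suppose that $G^{[i-1]}\in\Pc_{r-i+1}$. Passing to the limit in $(\log G_{n,i-1})'\geq-b_{n,i}$ gives $b(G^{[i-1]})\leq\beta_i$. If equality holds, then $G^{[i]}\in\Pc_{r-i}$ by Lemma~\ref{lem:remove}, and we continue. Let $s\leq r-2$ be the first index at which the inequality is strict, and let $s=r-1$ if there is none. Put
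\[
 G_n=G_{n,s-1},\qquad G=G^{[s-1]},\qquad a=a(F),\qquad b=b(G).
\]
Also put $b_i=\beta_i$ for $i<s$ and $b_i=b$ for $s\leq i\leq r-1$. Since differential operators do not decrease the rates, $b_i\leq b$ and $a(G)\geq a$.

The densities $G_n$ and $G$ are log-concave. For $\beta<\beta'<b$, choose $x_0$ with $(\log G)'(x_0)<-\beta'$. The same inequality holds for $G_n$ when $n$ is large, so $G_n(x)\leq C\e^{-\beta'x}$ on $[x_0,\infty)$. The left side is treated in the same way, which proves (i).

Now let $a,b<\infty$. We have $\prod_{l\leq i}(1+D/b_l)F\in\Pc_{r-i}$ for all $i\leq r-1$. For $i<s$ this was shown above. For $i\geq s$ it follows from Proposition~\ref{prop:rigid} applied to $G_n\to G$ if $s\leq r-2$, and from Lemma~\ref{lem:remove} if $s=r-1$. Since $a(F_n)=\infty$, the reflected form of Proposition~\ref{prop:rigid} also gives $(1-D/a)^iF\in\Pc_{r-i}$. Lemma~\ref{lem:twosided} now supplies the density of $U$.
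\end{proof}

\section{Large-order lower bounds}\label{sec:lower}

This section converts exponential moment bounds into a count of poles. Throughout, $X_n$ is a mean-one ME variable of order at most $N_n$, and
\begin{equation}\label{eq:scaling}
 \lambda_n=\SCV(X_n)^{-1/2}\to\infty,\qquad Y_n=\lambda_n(X_n-1),\qquad
 \kappa_n=\frac{\pi^2N_n}{\lambda_n\log\lambda_n}.
\end{equation}
Then $\E[\e^{-zY_n}]=\e^{\lambda_nz}R_n(z)$, where $R_n$ is rational and has at most $2N_n$ finite zeros and poles in total.

\subsection{Zeros and poles of a delay in a strip}

The following estimate combines harmonic measure with Littlewood's device of integrating $\log|R|$ along vertical segments.

\begin{lemma}\label{lem:strip}
Let $x_+-x_-=w>0$ and $z_0=(x_-+x_+)/2\in\R$. Let $R$ be a rational function with at most $M$ finite zeros and poles, counted with multiplicity. Suppose that $R$ has no pole in $x_-\leq\Re z\leq x_+$ and that $R(z_0)\neq0$. Let $\lambda\geq2$, put $\Psi(z)=\e^{\lambda z}R(z)$, and assume
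\[
 \log|\Psi(x_\pm+\ii y)/\Psi(z_0)|\leq K(1+y^2),\qquad y\in\R.
\]
Then $M\geq2w\pi^{-2}\lambda\log\lambda-C\lambda$, where $C$ depends only on $w$ and $K$.
\end{lemma}

\begin{proof}
The function $u=\log|\Psi/\Psi(z_0)|$ is subharmonic in the strip and grows at most logarithmically there. The Poisson inequality at the center gives
\[
 0=u(z_0)\leq\int_\R\frac{u(x_-+\ii y)+u(x_++\ii y)}{2w\cosh(\pi y/w)}\dd y.
\]
The positive parts of $u$ contribute a bounded amount, and hence so do the negative parts. Put $y_0=(w/\pi)\log\lambda$. Since $\cosh(\pi y/w)\leq\lambda$ for $|y|\leq y_0$, we get $\int_{-y_0}^{y_0}|u(x_\pm+\ii y)|\dd y\leq C\lambda$. Therefore $I(x)=\int_{-y_0}^{y_0}\log|R(x+\ii y)|\dd y$ satisfies
\[
 I(x_-)-I(x_+)\geq2y_0\lambda w-2C\lambda.
\]
For any $\zeta\in\mathbb C$, the map $x\mapsto\int_{-y_0}^{y_0}\log|x+\ii y-\zeta|\dd y$ is $\pi$-Lipschitz, because $\int_\R|t|(t^2+y^2)^{-1}\dd y=\pi$ for $t\neq0$. Summing over the zeros and poles gives $I(x_-)-I(x_+)\leq\pi Mw$.
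\end{proof}

\begin{corollary}\label{cor:moment}
If $\sup_n\E[\e^{\beta Y_n}]<\infty$ for some $\beta>0$, then $\liminf\kappa_n\geq\beta$.
\end{corollary}

\begin{proof}
For $0<\beta'<\beta$, the functions $\E[\e^{-zY_n}]$ are uniformly bounded on $-\beta'\leq\Re z\leq0$. At the center of this strip they are at least one, by Jensen's inequality. Apply Lemma~\ref{lem:strip} with $M=2N_n$, and let $\beta'\uparrow\beta$.
\end{proof}

\subsection{P\'olya frequency clocks}

\begin{proposition}\label{prop:lowerpf}
If the $X_n$ have $\PF_r$ densities with $r\geq2$, then $\liminf\kappa_n\geq\sqrt{8(r-1)}$. If $\kappa_n\to\sqrt{8(r-1)}$, then $Y_n$ converges in distribution to the limit in \eqref{eq:limitlaw}.
\end{proposition}

\begin{proof}
Standardized log-concave variables satisfy $\Pr(|Y_n|>t)\leq\e^{1-t}$ \cite[Lemma~5.7]{LV}. It is therefore enough to consider a subsequence along which $\kappa_n\to\kappa<\infty$ and $Y_n\to Y$ in distribution. The limit has mean zero and variance one.

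Fix $\varepsilon>0$ and an independent standard Gaussian variable $Z$. Let $F_n$ and $F$ be the densities of $Y_n+\sqrt\varepsilon Z$ and $Y+\sqrt\varepsilon Z$. Then $F_n\to F$ smoothly. The density of $Y+\sqrt{\varepsilon/2}\,Z$ is a pointwise limit of $\PF_r$ densities, so Lemma~\ref{lem:smooth} gives $F_n,F\in\Pc_r$. Also $a(F_n)=\infty$, because $Y_n\geq-\lambda_n$. Take $a,b,Q_n,G_n$ from Proposition~\ref{prop:reduction}.

Let $0<\alpha<a$ and $0<\beta<b$. For large $n$, the transforms
\[
 \widehat G_n(z)=\e^{\varepsilon z^2/2}\,\e^{\lambda_nz}Q_n(z)R_n(z)
\]
are holomorphic and uniformly bounded on $-\beta\leq\Re z\leq\alpha$. Their values at the center are bounded away from zero, by Fatou's lemma. Lemma~\ref{lem:strip} thus applies to $Q_nR_n$ with $M=2N_n+r$ and with $K$ independent of $n$. It gives $\kappa\geq\alpha+\beta$. Hence $a+b\leq\kappa$, and both rates are finite.

Part (ii) of Proposition~\ref{prop:reduction} now gives
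\begin{equation}\label{eq:chain}
 1+\varepsilon=\Var(U)+\sum_{i=1}^{r-1}\frac1{b_i^2}+\frac{r-1}{a^2}
 \geq(r-1)\Bigl(\frac1{a^2}+\frac1{b^2}\Bigr)
 \geq\frac{8(r-1)}{(a+b)^2}\geq\frac{8(r-1)}{\kappa^2}.
\end{equation}
Letting $\varepsilon\downarrow0$ proves the bound. If $\kappa^2=8(r-1)$, all the inequalities in \eqref{eq:chain} become equalities in this limit. This forces $a,b,b_i\to\sqrt{2(r-1)}$ and $\Var(U)\to0$. Since $\E[Y]=0$, we also have $\E[U]\to0$. The representation of $Y+\sqrt\varepsilon Z$ then identifies the law of $Y$.
\end{proof}

\subsection{Increasing failure rate}

\begin{proposition}\label{prop:lowerifr}
If the $X_n$ are IFR, then $\liminf\kappa_n\geq1$. If $\kappa_n\to1$, then $Y_n\to\xi-1$ in distribution.
\end{proposition}

\begin{proof}
Write $Y_n=q_n(\xi)$, where $q_n$ is the inverse of the cumulative failure rate. It is increasing and concave. Fix $u>0$, and let $\theta_n$ be the right derivative of $q_n$ at $u$. The function $h_n(s)=q_n(s)-\theta_n\min(s,u)$ is nondecreasing. Nondecreasing functions of $\xi$ have nonnegative covariance, so
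\begin{equation}\label{eq:ifrvar}
 1\geq\theta_n^2\,V_u+\Var(h_n(\xi)),\qquad V_u=\Var(\min(\xi,u)).
\end{equation}
Chebyshev's inequality gives $q_n(u)\leq\e^{u/2}$, and therefore $q_n(s)\leq\e^{u/2}+\theta_ns$ for all $s\geq0$. Now $\theta_n\leq V_u^{-1/2}$, and $V_u\to1$ as $u\to\infty$. Hence $\sup_n\E[\e^{\beta Y_n}]<\infty$ for every $\beta<1$, and Corollary~\ref{cor:moment} gives the bound.

If $\kappa_n\to1$, the same corollary shows that $\liminf\theta_n\geq1$ for each $u$. By \eqref{eq:ifrvar}, $\limsup\Var(h_n(\xi))\leq1-V_u$. Letting $u\to\infty$ yields $\Var(q_n(\xi)-\xi)\to0$.
\end{proof}

\section{Harmonic construction}\label{sec:upper}

This section builds clocks that match the lower bounds. We fix a smooth profile on $\R$ with the required shape and approximate it on $[-\lambda,\infty)$ by an exponential sum. The error decays faster than the profile on both sides, which allows the shape to survive in the tails.

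\subsection{Approximation with exponential weights}

Fix $a>0$. A \emph{profile} is a real function $J$ whose transform near the imaginary axis is $\widehat J(z)=\rho(z)\e^{\sigma^2z^2/2}$. Here $\sigma>0$, and $\rho$ is a real rational function with no finite poles other than $-1$ and $a$. If $J$ is a profile, so is $xJ(x)$. Shifting the inversion contour gives
\begin{equation}\label{eq:tails}
 J(x)\approx p_+(x)\e^{-x}\quad(x\to\infty),\qquad J(x)\approx p_-(x)\e^{ax}\quad(x\to-\infty).
\end{equation}
The degrees of the polynomials $p_\pm$ are one less than the orders of the poles. The errors in \eqref{eq:tails}, with all their derivatives, decay faster than any exponential.

The next proof uses a multiplier with double-exponential decay, as in the theory of quadrature in a strip \cite{Su}. Its Gaussian cutoff plays the part of the cosine-power tail suppressor in \cite[Section~4.3]{BP3}.

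\begin{proposition}\label{prop:approx}
Let $w>1+a$ and $M\in\mathbb N$. Let $(J_\lambda)$ be a bounded family in a finite-dimensional linear space of profiles. There are $\alpha>a$, $\beta>1$ and, for all large $\lambda$, real exponential polynomials $S_\lambda$ with the following properties.
\begin{itemize}
\item[(i)] $S_\lambda$ has at most $w\pi^{-2}\lambda\log\lambda$ exponents, counted with multiplicity, and they have negative real parts.
\item[(ii)] The error $\Delta_\lambda=S_\lambda-J_\lambda$ satisfies $\Delta_\lambda^{(j)}(-\lambda)=0$ for $0\leq j\leq M$.
\item[(iii)] With $\omega(x)=\min(\e^{\alpha x},\e^{-\beta x})$, we have $\sup_{x\geq-\lambda}|\Delta_\lambda^{(j)}(x)|/\omega(x)\to0$ for each fixed $j\geq0$.
\end{itemize}
\end{proposition}

\begin{proof}
Choose $\alpha_1>\alpha>a$, $\beta_1>\beta>1$, $w_1>\alpha_1+\beta_1$ and $\delta>0$ such that $(1+3\delta)(w_1+2\pi\delta)<w$. Write $J=J_\lambda$; all estimates are uniform over the family. Call a quantity \emph{negligible} if it is $O(\e^{-C\lambda})$ for every $C$.

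\emph{Step 1: removal of high frequencies.} Let $K$ bound the orders of the poles, put $z_0=(\alpha_1-\beta_1)/2$, and define
\[
 \Phi(z)=\exp\Bigl(-\frac{[(1+z)(a-z)]^K}{\log\lambda}\cos\frac{\pi(z-z_0)}{w_1}\Bigr).
\]
Consider the strip $-\beta_1\leq\Re z\leq\alpha_1$, and write $y=\Im z$. There the argument of the cosine stays in a compact subinterval of $(-\pi/2,\pi/2)$, and its modulus is at least $c\,\e^{\pi|y|/w_1}$. Also $(1+z)(a-z)\sim y^2$ as $|y|\to\infty$. Consequently,
\begin{equation}\label{eq:Phi}
 |\Phi(z)|\leq C\exp\bigl(-c\,\e^{\pi|y|/w_1}/\log\lambda\bigr)
\end{equation}
in the strip, and $\Phi\to1$ pointwise as $\lambda\to\infty$.

Let $\widetilde J$ be the inverse transform of $\widehat J\,\Phi$ along the imaginary axis. The function $\widehat J\,(\Phi-1)$ has no pole in the strip. Shifting to either boundary line and using dominated convergence gives
\begin{equation}\label{eq:step1}
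 |(\widetilde J-J)^{(j)}(x)|\leq o(1)\min(\e^{\alpha_1x},\e^{-\beta_1x}).
\end{equation}
Shifting the contour for $\widetilde J$ itself to the left boundary gives
\[
 \widetilde J(x)=p(x)\e^{-x}+\e^{-\beta_1x}V(x),\qquad V(x)=\int_\R A(y)\e^{\ii yx}\dd y,
\]
where $\deg p<K$ and $A(y)=(\widehat J\,\Phi)(-\beta_1+\ii y)/(2\pi)$. Each integral $\int|y|^j|A(y)|\dd y$ is bounded in $\lambda$. By \eqref{eq:Phi}, its part over $|y|>\Omega_1=(w_1/\pi+\delta)\log\lambda$ is negligible.

\emph{Step 2: periodization.} Let $I=[-(1+\delta)\lambda,2\delta\lambda]$, an interval of length $P=(1+3\delta)\lambda$. Let $\chi=\bm1_I*\gamma$, where $\gamma$ is the centered Gaussian density with variance $\lambda/\log\lambda$. Put
\[
 V^{\rm per}(x)=\sum_{k\in\mathbb Z}(\chi V)(x+kP).
\]
Since $\sum_k|\chi^{(j)}(x+kP)|\leq\|\gamma^{(j)}\|_1$, each derivative of $V^{\rm per}$ is bounded uniformly in $x$ and $\lambda$. Points of $[-\lambda,\delta\lambda]$ are at distance at least $\delta\lambda$ from the complement of $I$. The Gaussian tail bound therefore makes $V^{\rm per}-V$ and its derivatives negligible on that interval.

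The Fourier coefficient of $V^{\rm per}$ at a frequency $\nu\in(2\pi/P)\mathbb Z$ satisfies
\[
 |c_\nu|\leq\int_\R|A(y)|\exp\Bigl(-\frac{\lambda(\nu-y)^2}{2\log\lambda}\Bigr)\dd y.
\]
Put $\Omega=\Omega_1+\delta\log\lambda$. Splitting this integral at $|y|=\Omega_1$ shows that $\sum_{|\nu|>\Omega}|\nu|^j|c_\nu|$ is negligible. Define
\[
 T(x)=\sum_{|\nu|\leq\Omega}c_\nu\e^{\ii\nu x},\qquad S^0(x)=p(x)\e^{-x}+\e^{-\beta_1x}T(x).
\]
Each derivative of $S^0-\widetilde J=\e^{-\beta_1x}(T-V)$ is negligible on $[-\lambda,\delta\lambda]$. For $x\geq\delta\lambda$ it is $O(\e^{-\beta_1x})=o(\e^{-\beta x})$. Together with \eqref{eq:step1}, this proves (iii) for $S^0$. It also shows that $(S^0-J)^{(j)}(-\lambda)=O(\e^{-\alpha_1\lambda})$.

\emph{Step 3: correction at the origin of the clock.} Put $S_\lambda(x)=S^0(x)-q(x+\lambda)\e^{-\beta_1(x+\lambda)}$, where the polynomial $q$ of degree at most $M$ is chosen to give (ii). Its coefficients are $O(\e^{-\alpha_1\lambda})$. On $[-\lambda,\infty)$, the derivatives of the correction are thus $O(\e^{-\alpha_1\lambda}\e^{-\beta(x+\lambda)})=o(\omega(x))$, and (iii) persists. The number of exponents is at most
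\[
 P\Omega/\pi+K+M+2=(1+3\delta)(w_1+2\pi\delta)\pi^{-2}\lambda\log\lambda+O(1),
\]
which gives (i).
\end{proof}

\subsection{Profiles with a margin of positivity}

The limit law in \eqref{eq:limitlaw} has $\tau_r=0$ away from the origin, which leaves no room for approximation errors. We raise the order of its poles and almost cancel the extra ones by nearby zeros.

\begin{lemma}\label{lem:profile}
Let $r\geq2$ and $d\geq r-1$ be integers, and let $c>1$ and $\sigma>0$. The function $K$ with
\[
 \widehat K(z)=\frac{(1+z/c)^{d+2-r}}{(1+z)^{d+1}}\,\e^{\sigma^2z^2/2}
\]
belongs to $\Pc_r$. Its variance is $d+1-(d+2-r)c^{-2}+\sigma^2$.
\end{lemma}

\begin{proof}
Let $K_0$ be the convolution of the unit-rate Erlang density with $d+1$ phases and the centered Gaussian density of variance $\sigma^2$. Put $K_j=(1+D/c)^jK_0$. By Lemma~\ref{lem:smooth}, $K_0\in\Pc_{d+2}$.

Since $c>1$, the right tail of $K_j$ in \eqref{eq:tails} has a polynomial of degree $d$ with positive leading coefficient. Induction in \eqref{eq:toda} gives $\tau_k[x^d]=C_kx^{k(d-k+1)}$ with $C_k>0$ for $k\leq d+1$. Hence $\tau_k[K_j](x)>0$ for large $x$ and $k\leq d+1$. Lemma~\ref{lem:remove}(i) now gives $K_j\in\Pc_{d+2-j}$ successively. Take $j=d+2-r$. The variance is the second derivative of $\log\widehat K$ at zero.
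\end{proof}

The second lemma is a local test that compares a function with a Gaussian.

\begin{lemma}\label{lem:gauss}
There is $\delta_r>0$ with the following property. If, at some point, $\ell''<0$ and $|\ell^{(j)}|\leq\delta_r|\ell''|^{j/2}$ for $3\leq j\leq2r$, then $\tau_k[\e^\ell]>0$ at that point for all $k\leq r$.
\end{lemma}

\begin{proof}
By \eqref{eq:tilt}, $\e^{-k\ell}\tau_k[\e^\ell]$ is a polynomial in $\ell'',\dots,\ell^{(2k-2)}$ alone. Rescaling $x$ does not change its sign, so we may assume that $\ell''=-1$. Its value at $(-1,0,\dots,0)$ is the value for a Gaussian, which is positive. The claim follows by continuity.
\end{proof}

\subsection{Attainment of the constants}

\begin{proposition}\label{prop:upperpf}
For each fixed $r\geq2$, we have $\limsup_NN^2(\log N)^{-2}v_N^{(r)}\leq8(r-1)/\pi^4$.
\end{proposition}

\begin{proof}
Fix an integer $d\geq2r+1$ so large that
\begin{equation}\label{eq:d}
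 d\,(j-1)!+1\leq\delta_r(d-1)^{j/2},\qquad3\leq j\leq2r.
\end{equation}
Take $K$ from Lemma~\ref{lem:profile}, and define $H$ by $\widehat H(z)=\widehat K(z)\widehat K(-z)\e^{\sigma^2z^2/2}$. This is an even profile with $a=1$, and $H\in\Pc_r$ by Lemma~\ref{lem:smooth}. Its variance $\Var(H)$ tends to $2(r-1)$ as $c\downarrow1$ and $\sigma\downarrow0$.

Fix $c$, $\sigma$ and $w>2$. Apply Proposition~\ref{prop:approx} with $M=d+2r$ to
\[
 J_\lambda(x)=(1+x/\lambda)^dH(x),
\]
and put $g=S_\lambda\bm1_{[-\lambda,\infty)}$. By (ii), $g\in C^{2r}(\R)$. We show that $\tau_k[g]>0$ on $(-\lambda,\infty)$ for $k\leq r$ and large $\lambda$.

For $x>-\lambda$ and $|x|\geq1$, write
\[
 g(x)=C_0\,\e^{-|x|}|x|^d(1+x/\lambda)^d\{1+\rho_1(x)+\rho_2(x)\},\qquad
 \mu(x)=\Bigl(\frac1{x^2}+\frac1{(x+\lambda)^2}\Bigr)^{1/2}.
\]
Here $C_0>0$ is the leading coefficient in the tails of $H$, the function $\rho_1$ is defined by $H=C_0\e^{-|x|}|x|^d(1+\rho_1)$, and $\rho_2$ accounts for $\Delta_\lambda$. By \eqref{eq:tails}, $|\rho_1^{(j)}|\leq C|x|^{-j-1}\leq C\mu^j/|x|$.

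To bound $\rho_2$, put $\beta'=\min(\alpha,\beta)>1$. Properties (ii) and (iii) and Taylor's formula at $-\lambda$ give
\[
 |\Delta_\lambda^{(j)}(x)|\leq o(1)\,\e^{-\beta'|x|}\min(1,x+\lambda)^d,\qquad j\leq2r.
\]
We also have $\min(1,x+\lambda)\leq(1+|x|)(1+x/\lambda)$ and $1\leq|x|\mu(x)$. Leibniz's rule therefore gives
\[
 |\rho_2^{(j)}(x)|\leq o(1)\,\e^{-(\beta'-1)|x|}(1+|x|)^{d+j}\mu(x)^j\leq o(1)\,\mu(x)^j,
\]
uniformly in $x$.

It follows that we can fix $x_0$ such that, for $|x|\geq x_0$ and all large $\lambda$, we have $|\rho_1+\rho_2|\leq1/2$ and $|D^j\log(1+\rho_1+\rho_2)|\leq\mu^j$ for $2\leq j\leq2r$. In this region $\ell=\log g$ satisfies
\[
 -\ell''\geq(d-1)\mu^2,\qquad|\ell^{(j)}|\leq\{d\,(j-1)!+1\}\mu^j\quad(3\leq j\leq2r).
\]
By \eqref{eq:d} and Lemma~\ref{lem:gauss}, $\tau_k[g]>0$ there. On $[-x_0,x_0]$ the same holds for large $\lambda$, because $g\to H$ smoothly and $H\in\Pc_r$. Lemma~\ref{lem:criterion} shows that $g$ is $\PF_r$.

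Given $N$, choose $\lambda$ with $w\pi^{-2}\lambda\log\lambda=N$, so that $\lambda\sim\pi^2N/(w\log N)$. After normalization, $t\mapsto g(t-\lambda)$ is a $\PF_r$ ME density of order at most $N$. By dominated convergence, its mean is $\lambda+o(1)$ and its variance is $\Var(H)+o(1)$. Its SCV is thus asymptotic to
\begin{equation}\label{eq:scv}
 \frac{w^2\Var(H)}{\pi^4}\,\frac{(\log N)^2}{N^2}.
\end{equation}
Finally let $w\downarrow2$, $c\downarrow1$ and $\sigma\downarrow0$.
\end{proof}

An IFR law needs no fast decay on the left. We can therefore use a left tail with a small rate and a much smaller mass.

\begin{proposition}\label{prop:upperifr}
We have $\limsup_NN^2(\log N)^{-2}v_N^{\rm IFR}\leq1/\pi^4$.
\end{proposition}

\begin{proof}
Take $K$ from Lemma~\ref{lem:profile} with $r=2$ and $d=1$. For $a>0$ and $0<\eta<1$, define the density $H$ by
\[
 \widehat H(z)=\widehat K(z)\Bigl(1-\eta+\frac{\eta a}{a-z}\Bigr)\e^{\sigma^2z^2/2}.
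\]
Then $\Var(H)=2-c^{-2}+2\sigma^2+\eta(2-\eta)/a^2$. The survival function $\overline H$ is the convolution of $K$, a Gaussian density, and the log-concave function $(1-\eta\e^{ax})\bm1_{\{x<0\}}$. After multiplication by $\e^{x/2}$, all three factors are integrable. Lemma~\ref{lem:smooth} and \eqref{eq:tilt} then give $H^2+H'\overline H=\tau_2[\overline H]>0$.

Apply Proposition~\ref{prop:approx} to $J_\lambda=H$, with any $w>1+a$ and $M=1$. Put $g=S_\lambda$ on $[-\lambda,\infty)$ and $\overline g(x)=\int_x^\infty g$. The tails of $H$ are $C_1\e^{ax}$ and $(C_2x+C_3)\e^{-x}$, with $C_1,C_2>0$. Fix a large $x_0$ and then take $\lambda$ large.

On $[-\lambda,-x_0]$, property (iii) gives $g>0$ and $g'>0$. On $[x_0,\infty)$, it gives $g>0$ and $\tau_2[g]\geq C_2^2\e^{-2x}/2$. Thus $g$ is log-concave there, and $\overline g(x)/g(x)=\int_0^\infty g(x+s)/g(x)\dd s$ is nonincreasing. On $[-x_0,x_0]$, convergence to $H$ gives $g>0$ and $g^2+g'\overline g>0$. The failure rate $g/\overline g$ is therefore nondecreasing on all three intervals.

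As before, the resulting clocks have SCV asymptotic to \eqref{eq:scv}. Let $\eta\downarrow0$, $c\downarrow1$, $\sigma\downarrow0$ and $w\downarrow1+a$, and then let $a\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:pf} and~\ref{thm:ifr}]
In either class, choose mean-one $X_N$ whose SCV is within $N^{-3}$ of the infimum. The Erlang law shows that $\lambda_N\to\infty$. In the notation \eqref{eq:scaling}, an inequality $\liminf\kappa_N\geq\kappa>0$ implies $\lambda_N\leq(1+o(1))\pi^2N/(\kappa\log N)$, that is,
\[
 \SCV(X_N)\geq(1-o(1))\,\frac{\kappa^2}{\pi^4}\,\frac{(\log N)^2}{N^2}.
\]
Propositions~\ref{prop:lowerpf} and~\ref{prop:lowerifr} give this with $\kappa^2=8(r-1)$ and $\kappa^2=1$, respectively. Propositions~\ref{prop:upperpf} and~\ref{prop:upperifr} give the reverse bounds. Every asymptotically optimal sequence then has $\kappa_N\to\kappa$, and the limit laws follow from the second parts of Propositions~\ref{prop:lowerpf} and~\ref{prop:lowerifr}.
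\end{proof}

\section{Discussion}\label{sec:discussion}

The shape classes lie between the harmonic clocks of \cite{BP3} and the Erlang law. Nonnegativity alone permits an SCV of order $N^{-2}$. An increasing failure rate raises the least SCV to $\pi^{-4}(\log N)^2/N^2$. Log-concavity multiplies this by eight, and order $r$ of total positivity multiplies it by a further $r-1$. Imposing every order at once restores $1/N$. The logarithm is not caused by the shape constraints alone. Corollary~\ref{cor:moment} shows that no sequence of ME clocks with $\SCV=O(N^{-2})$ has a bounded right exponential moment after standardization.

Common damping remains the efficient arrangement of poles. Our clocks consist of a damped trigonometric polynomial and a bounded number of real modes. One real pole decays more slowly than the harmonic part and covers its later periods, which removes the obstruction in Proposition~\ref{prop:harmonic}.

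The results are asymptotic and hold for fixed $r$. We have not estimated the rate of convergence in \eqref{eq:intro}, nor the order from which these clocks improve on the Erlang law. The regime in which $r$ grows with $N$, where the transition to $1/N$ must take place, remains open.

\end{document}
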